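# Optimal univariate microaggregation in time near-linear in the number of distinct values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Univariate microaggregation groups $n$ numbers into clusters of size at least $k$, so that replacing each cluster by one value distorts the data as little as possible. The fastest known algorithm, due to Stamm and Schaub, takes $O(n)$ time on sorted data. We show that, up to logarithmic factors, $n$ can be replaced by the number $d$ of distinct values. Given the histogram of the data, we compute an optimal microaggregation deterministically in $O(\min\{n,\,d\log^4 d\})$ time. This holds for every $k$ and for all five cost functions treated by Stamm and Schaub, including the sum of squares. As a consequence, on any sorted array, with or without repeated values, a $(1+\varepsilon)$-approximation can be found in $O((n/k)\,\varepsilon^{-1}\log^5 n)$ time.

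## 1 Introduction

Records about individuals can often be published only after the attributes that might identify a person have been coarsened. Microaggregation [2] does this by forming clusters of at least $k$ records and releasing one value per cluster. The clusters should be chosen so that little information is lost. When there is a single numerical attribute, the task is called univariate microaggregation (UM).

Stamm and Schaub [1] proved that UM on $n$ sorted values can be solved in $O(n)$ time and space for five common cost functions. In terms of $n$ alone, this leaves no room for improvement. However, many attributes take far fewer than $n$ values: consider dates of birth, rounded incomes, or the degrees of a sparse network. Such data are described by a histogram with $d$ entries, and a running time of $O(n)$ can be exponential in the length of this description.

One cannot simply merge equal values into a weighted point, because the size constraint may force them apart. For $k=3$ and the data $0,0,1,1,2,2$, the optimal clusters are $\{0,0,1\}$ and $\{1,2,2\}$. Moreover, a cut between two equal values may be dictated by a distant part of the data, through a long chain of clusters of size exactly $k$.

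**Contributions.** The following results hold for the sum of squares, sum of absolute errors, maximum distance, round up and round down costs.

- From the histogram, an optimal clustering can be computed in $O(\min\{n,d\log^4 d\})$ time and $O(\min\{n,d\log^2 d\})$ space (Theorem 3.10). This is never worse than the main theorem of [1], and the second term of each bound involves neither $n$ nor $k$.
- On a sorted array the same holds with an additional $O(d\log(2n/d))$ time (Corollary 3.11). The optimum is thus found in sublinear time whenever $d=o(n/\log^4 n)$.
- On every sorted array, a $(1+\varepsilon)$-approximation can be computed in $O((n/k)\varepsilon^{-1}\log^5 n)$ time without preprocessing. All values of $k$ together take $O(n\varepsilon^{-1}\log^6 n)$ time (Theorem 4.2).

We add one structural property to those used in [1], which we call "duplicates get cheaper". Two short observations (Lemmas 2.3 and 3.4) reduce the usual dynamic program to $O(d\min\{k,d\})$ states. This is still quadratic for large $k$, and our main task is to solve the program without visiting most of its states.

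**Outline.** Section 2 fixes notation. Section 3 develops the exact algorithm, and Section 4 applies it to data without repeated values. Proofs of the lemmas are in the appendix.

### 1.1 Related work

Hansen and Mukherjee [3] solved UM for the sum of squares as a shortest path problem, an approach that can be implemented in $O(kn)$ time. The linear bound of [1] builds on algorithms for the concave least-weight subsequence problem [4, 5]. More recent work on that problem treats a prescribed number of clusters [6] and parallel computation [7, 8]. These algorithms all perform at least one operation per position.

For one-dimensional $k$-means there is no size constraint, so equal values can be merged and weighted algorithms apply [9]. Hartung, Hoffmann and Nichterlein [10] anonymize degree sequences starting from their histograms, with a dynamic program whose running time grows polynomially in $k$. We know of no earlier algorithm for UM with the sum of squares whose running time depends on $d$ alone.

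Several of our tools have precedents. The shifting argument of Lemma 3.4 parallels the extreme point analysis of capacitated lot sizing by Florian and Klein [11]. Maintaining regions of influence instead of table entries is the theme of sparse dynamic programming [12]. We use the candidate queue of Hirschberg and Larmore [13], and the tree of Section 3.4 resembles a kinetic tournament [14]. The rounding in Section 4 adapts the exponential grids of Har-Peled and Mazumdar [15].

## 2 Problem formulation and preliminaries

Let $x_1\le\dots\le x_n$ be the data. A *run* is a maximal sequence of equal values. The *histogram* lists the $d$ distinct values in increasing order, with the lengths of their runs.

**Definition 2.1 (Univariate microaggregation).** Given $k\le n$, partition the data into clusters $X$ of size at least $k$ so that $\sum_X C(X)$ is minimal.

We consider the following five cost functions $C$:

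- sum of squares error (SSE), $\sum_{x\in X}(x-\operatorname{mean}X)^2$;
- sum of absolute errors (SAE), $\sum_{x\in X}|x-\operatorname{median}X|$;
- maximum distance, $(\max X-\min X)/2$;
- round up, $\sum_{x\in X}(\max X-x)$;
- round down, $\sum_{x\in X}(x-\min X)$.

Write $C(i,j)$ for the cost of the cluster $(i,j]$, which consists of $x_{i+1},\dots,x_j$. A clustering into such intervals is *ordered*, and we output it as a list of cut positions. Arithmetic and comparisons have unit cost, as in [1]. This includes division with remainder of integers of size $O(n)$. Logarithms in running times are at least 1.

**Fact 2.2 ([1]).** Each of the five cost functions has the following properties.

1. It is *ordered minimizable*: some optimal clustering is ordered.
2. It is *concave*: $C(a,e)+C(b,f)\le C(a,f)+C(b,e)$ for $a<b<e<f$.
3. *Splitting is beneficial*: $C(a,b)+C(b,e)\le C(a,e)$ for $a<b<e$.
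4. UM on sorted data can be solved in $O(n)$ time and space.

The cases $k=1$ and $n<2k$ are trivial, so we exclude them. Very long runs are also easy to remove.

**Lemma 2.3.** Shortening every run of more than $5k$ points to $5k$ points preserves the optimal cost. In $O(d)$ time, an optimal ordered clustering of the shortened data can be turned into one of the original data with at most $5d$ clusters.

Until Theorem 3.10 we therefore assume $n\le5kd$. Let $m=O(d)$ be the least power of two with $mk\ge n$. To avoid boundary cases, we extend the last run until there are $(m+2)k$ points. The symbol $n$ keeps its value.

### 2.1 The least-weight subsequence formulation

Let $D(j)$ be the optimal cost of the first $j$ points. Then $D(0)=0$, $D(j)=\infty$ for $0<j<k$, and
$$D(j)=\min_{0\le i\le j-k}\ D(i)+C(i,j)\qquad(j\ge k).$$
Let $\pi(j)$ be the **largest** minimizer. We call position $j$ *tight* if $\pi(j)=j-k$, and *loose* otherwise.

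**Lemma 2.4.** The function $\pi$ is nondecreasing, and $\pi(j)\ge k$ for $j\ge2k$.

In particular, $2k$ is tight. The positions strictly between $k$ and $2k$ are loose.

## 3 Univariate microaggregation on histograms

We first show that clusters of size greater than $k$ need only start at special positions. These positions divide the dynamic program into $O(d)$ regions, within which it follows a simple recurrence. We then show how to evaluate many rounds of that recurrence at once.

### 3.1 Cost functions where duplicates get cheaper

**Definition 3.1.** We say that *duplicates get cheaper* if, whenever $x_j=x_{j+1}$,
$$C(i,j-1)+C(i,j+1)\le2C(i,j)\qquad\text{for } i\le j-2,$$
$$C(j-1,l)+C(j+1,l)\le2C(j,l)\qquad\text{for } l\ge j+2.$$

In words, another copy of a cluster's largest or smallest value costs no more than the previous copy did.

**Lemma 3.2.** Duplicates get cheaper for all five cost functions.

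**Definition 3.3.** A position $j\ge k$ is a *mark* if $x_j<x_{j+1}$, if $j=n$, or if $k$ divides $j$. A position $j\ge k$ is *live* if it is a mark, or if it is tight and $j-k$ is live.

There are $O(d)$ marks, and they are known in advance. The live positions depend on $D$ and can be far more numerous.

**Lemma 3.4.** If $j\ge2k$ is loose, then $\pi(j)$ is live.

For $0<u\le k$, we say that position $tk+u$ lies in *layer* $t$ and has *offset* $u$. Let $\Theta$ consist of $0$ and the offsets of the marks. All live positions have offsets in $\Theta$, and the algorithm considers no other offsets. A binary search over offsets therefore takes $O(\log d)$ probes.

### 3.2 Making clusters of size $k$ free

Put $T(j)=0$ for $j<k$, and $T(j)=T(j-k)+C(j-k,j)$ otherwise. Define
$$E(j)=D(j)-T(j),\qquad c(i,j)=T(i)+C(i,j)-T(j).$$
Then $E(j)=\min_{i\le j-k}E(i)+c(i,j)$, with the same minimizers as before, and $c(j-k,j)=0$. Hence, for $j\ge2k$,
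$$E(j)\le E(j-k),\quad\text{with equality exactly when $j$ is tight.}\tag{1}$$

**Lemma 3.5.** For the five cost functions, any $c(i,j)$ can be evaluated in $O(\log d)$ time after $O(d\log d)$ preprocessing.

For $1\le t\le m$ and $0\le\theta<u\le k$, we abbreviate
$$c_t(\theta,u)=c\big(tk+\theta,\ (t+1)k+u\big).$$
This is the price of changing the offset from $\theta$ to $u$ in layer $t$.

### 3.3 Quiet and busy steps

A *step* is a pair $(p,q)$ of consecutive live positions with $q\le(m+1)k$. Multiples of $k$ are live, so we can write
$$p=tk+\theta,\qquad q=tk+\theta',\qquad 0\le\theta<\theta'\le k.$$
We call $t$ the layer of the step, and the positions in $(p+k,q+k]$ its *targets*. The step is *quiet* if $p+k$ and $q+k$ are both tight and no mark lies strictly between them. Otherwise it is *busy*.

**Lemma 3.6.** There are $O(d)$ busy steps. Moreover, every step $(p,q)$ satisfies the following.

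1. Its loose targets form an initial segment of its targets.
2. If $p+k$ is tight, then $\pi(j)=p$ for every loose target $j$.
3. If the step is busy and $j$ is a loose target, then $\pi(j)\le p$ and $\pi(j)$ is the left end of a busy step.

After a quiet step, $p+k$ and $q+k$ are again consecutive live positions. A *lane* is a maximal sequence of steps $(p,q),(p+k,q+k),\dots$ in which all but possibly the last are quiet. The offsets $\theta,\theta'$ are constant along a lane, and by (1) so are the values $E(p),E(q)$. In each quiet step we have
$$E\big((t+1)k+u\big)=\min\{E(tk+u),\ E(p)+c_t(\theta,u)\}\qquad(\theta<u\le\theta').\tag{2}$$
To skip many quiet steps, we must therefore minimize $c_t(\theta,u)$ over a range of layers $t$, for all $u$ at once.

### 3.4 Finding the best layer

The next lemma is the key to the algorithm. As long as no mark is crossed, larger offsets favour earlier layers.

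**Lemma 3.7.** Let $s<t$ and $0\le\alpha<\beta\le k$. Suppose no mark in layers $s+1,\dots,t$ has its offset strictly between $\alpha$ and $\beta$. Then
$$\frac{c_t(\theta,u)-c_s(\theta,u)}{u-\theta}$$
is nondecreasing in both $\theta$ and $u$ on the set $\alpha\le\theta<u\le\beta$.

Build a complete binary tree over the layers $1,\dots,m$, and call the sets of layers below its nodes *blocks*.

**Lemma 3.8.** In $O(d\log^3d)$ time we can divide $[0,k]$, for every block $B$, into closed intervals with endpoints in $\Theta$, called *cells*, with the following properties.

1. The cells of a block $\{t\}$ arise by cutting $[0,k]$ at the offsets of the marks in layer $t+1$. The cells of any other block refine those of its children.
2. Each cell of $B$ has a *winner* $s\in B$, which satisfies $c_s(\theta,u)=\min_{t\in B}c_t(\theta,u)$ for all $\theta<u$ of $\Theta$ in the cell.
3. There are $O(d\log^2d)$ cells in total.

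We call a block *safe* for a lane if $[\theta,\theta']$ lies within one of its cells and the winner $s$ of that cell satisfies
$$E(p)+c_s(\theta,\theta')\ge E(q).$$
This can be tested in $O(\log d)$ time. By properties 1 and 2, every block contained in a safe block is safe.

### 3.5 The lane algorithm

The algorithm proceeds through the steps in the order of their left ends. It executes the busy steps, while lanes sleep through safe blocks. It uses three data structures.

**Labels.** Each offset $u\in\Theta\setminus\{0\}$ has a label $(i,s)$, which represents the value
$$\operatorname{val}(u)=E(i)+c(i,sk+u).$$
The label describes an optimal clustering up to $i$, followed by the cluster $(i,sk+u]$, followed by clusters of size $k$. It is *valid* for a position $j\ge sk+u$ of offset $u$ if its value is $E(j)$. A label also stores $E(i)$ and, if $i>0$, a pointer to a valid label for $i$. Intervals of offsets with a common label are kept in a balanced search tree.

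**Lanes.** The open lanes are kept in a search tree by offset. Each stores valid labels for its two ends and has an *alarm* at one step, initially its first. Alarms are kept in a priority queue by the left end of that step.

**Envelope.** We maintain $F(j)=\min_i E(i)+c(i,j)$, where $i$ ranges over the left ends of the busy steps reached so far.

> **Algorithm 1 (the lane algorithm).**
>
> 1. Give the offsets $u<k$ the label $(0,1)$, and the offset $k$ the label $(0,0)$. Open a lane for each pair of consecutive marks in $[k,2k]$.
> 2. While the earliest alarm is at a step $(p,q)=(tk+\theta,tk+\theta')$ with $p<n-k$, visit its lane:
>    - **(a) Catch up.** Split the layers that the lane has slept through since its last visit into as few blocks as possible. Take these blocks in order, and let $s$ be the winner of the cell containing $[\theta,\theta']$. By binary search, find the offsets $u\in(\theta,\theta']$ with $E(p)+c_s(\theta,u)<\operatorname{val}(u)$. Label them $(sk+\theta,s+1)$.
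>    - **(b) Sleep.** If $p+k$ has not been reported loose and $\{t\}$ is safe, choose the largest safe block starting at $t$. Set the alarm to the layer after it, and end the visit.
>    - **(c) Execute.** Add $p$ to the envelope. By binary search, find the offsets $u\in(\theta,\theta']$ with $F((t+1)k+u)<\operatorname{val}(u)$. Label them $(i,t+1)$, where $i$ attains the minimum in $F$.
>    - **(d) Update lanes.** Close the lane. For each live target $b$, open a lane with first step $(a,b)$, where $a$ is the preceding live position. If $q+k$ is loose, report this, and move the alarm of the lane containing the next step to that step.
> 3. Recover the clustering by following the pointers from the label at the offset of $n$.

**Lemma 3.9.** Algorithm 1 returns an optimal clustering of $x_1,\dots,x_n$. It takes $O(d\log^4d)$ time and $O(d\log^2d)$ space.

When $n\le d\log^4d$, we expand the histogram and apply Fact 2.2(4) instead. Appendix A.8 explains how to do so within $O(d\log^2d)$ space. Together with Lemmas 2.3 and 3.9, this gives our main result.

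**Theorem 3.10.** Given the histogram of $n$ real numbers with $d$ distinct values, and any $k\le n$, an optimal univariate microaggregation for each of the five cost functions can be computed deterministically in $O(\min\{n,d\log^4d\})$ time and $O(\min\{n,d\log^2d\})$ space.

In a sorted array, doubling search finds the end of a run of length $\ell$ in $O(\log 2\ell)$ time. Summing over the runs gives the following.

**Corollary 3.11.** On a sorted array, an optimal univariate microaggregation can be computed in $O(\min\{n,\ d\log(2n/d)+d\log^4d\})$ time.

## 4 Univariate microaggregation without repeated values

If all values are distinct, an exact algorithm may have to read a constant fraction of them. Take the maximum distance cost, $x_i=i$ and $n=(r+1)k-1$, with $r,k\ge2$. Every position $j\in[k,n-k]$ is a cut of some clustering with the maximum number $r$ of clusters. Raising $x_{j+1}$ by $1/2$ forces every optimal ordered clustering to cut at $j$. A deterministic algorithm must therefore read $x_{j+1}$ for each such $j$ that it does not output. These are at least $(r-1)(k-1)=\Omega(n)$ entries.

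If a small error is allowed, however, we can create duplicates by rounding.

**Lemma 4.1.** Let $k\ge2$ and $0<\eta\le1/200$. From a sorted array $x$, in $O((n/k)\eta^{-1}\log^2k)$ time, we can compute the histogram of a sorted array $x'$ of the same length with $O((n/k)\eta^{-1}\log k)$ distinct values and the following property. If an ordered clustering with sizes in $[k,2k)$ costs $\Gamma$ on $x$ and $\Gamma'$ on $x'$, then $|\Gamma'-\Gamma|\le40\eta\Gamma$.

Take $\eta=\varepsilon/200$, solve UM on $x'$ by Theorem 3.10, and split the clusters until all sizes are below $2k$. The result is still optimal for $x'$. Since $x$ also has an optimal clustering with such sizes, our cost on $x$ exceeds the optimum by a factor of at most $(1+\varepsilon/5)/(1-\varepsilon/5)\le1+\varepsilon$. This proves the first part of the next theorem, and summing over $k$ proves the second.

**Theorem 4.2.** Let $0<\varepsilon\le1$. On any sorted array and for each of the five cost functions, a microaggregation of cost at most $1+\varepsilon$ times the optimum can be computed deterministically in $O((n/k)\varepsilon^{-1}\log^5n)$ time. Doing so for all $k=1,\dots,n$ takes $O(n\varepsilon^{-1}\log^6n)$ time.

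Only the cost is approximate: every cluster has at least $k$ points.

## 5 Conclusions

For the five cost functions of [1], optimal univariate microaggregation takes time near-linear in the number of entries of the histogram, however large $n$ and $k$ are. Through rounding, the same algorithm approximates the optimum on arbitrary sorted data in time near-linear in $n/k$.

**Limitations.** The exact bound gives no gain when almost all values are distinct. The algorithm has not been implemented, and its analysis assumes exact arithmetic. As with the prefix sums examined in [1], the differences of large values of $T$ would need care in floating point.

**Logarithmic factors.** We have not tried to minimize the exponent of the logarithm. Whether $O(d\log d)$ time is possible for all five cost functions remains open.

## A Appendix

### A.1 Proofs of Lemmas 2.3 and 2.4

For Lemma 2.3, take an optimal ordered clustering of either data set, and split its clusters until all sizes are below $2k$. In a run of at least $5k$ points, fewer than $4k$ belong to clusters that also contain other values. The remaining points form clusters inside the run, which we merge into one cluster of cost zero. Changing the run to any other length of at least $5k$ affects only this cluster, whose size stays above $k$. So each optimum is at most the other. A clustering of the shortened data has at most $5d$ clusters, so the conversion takes $O(d)$ time. ∎

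For Lemma 2.4, suppose $j<j'$ and $i=\pi(j)>\pi(j')=i'$. Add the inequalities
$$D(i)+C(i,j)\le D(i')+C(i',j),\qquad C(i',j)+C(i,j')\le C(i',j')+C(i,j).$$
The sum shows that $i$ is also a minimizer for $j'$, contradicting the choice of $i'$.

If some $i\le j-2k$ is a minimizer for $j$, then so is $j-k$, because splitting is beneficial. Thus $\pi(j)>j-2k$. For $j\ge2k$ this gives $\pi(j)>0$, and hence $\pi(j)\ge k$. ∎

### A.2 Duplicates get cheaper (Lemma 3.2)

Apart from maximum distance, each cost has the form $C(X)=\min_\gamma\sum_{x\in X}\varphi(x,\gamma)$. For round up, take $\varphi(x,\gamma)=\gamma-x$ if $x\le\gamma$, and $\infty$ otherwise. Round down is symmetric.

Let $\gamma$ be optimal for $(i,j]$, and let $x_j=x_{j+1}$. Then $\varphi(x_j,\gamma)$ is finite, and
$$C(i,j\pm1)\le C(i,j)\pm\varphi(x_j,\gamma).$$
Adding these two bounds gives the first inequality of Definition 3.1. For maximum distance it follows from $C(i,j-1)\le C(i,j)=C(i,j+1)$. The second inequality is proved in the same way. ∎

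### A.3 Large clusters start at live positions (Lemma 3.4)

Suppose $i=\pi(j)$ is not live. Starting at $i$, subtract $k$ as long as the current position is tight. We never meet a mark, since otherwise $i$ would be live. In particular we never reach $k$, so we stop at a loose position $y_0>k$. This gives cuts $y_0<\dots<y_r=i$ at distance $k$ from one another, each lying between two equal values.

For $\sigma\in\{-1,0,1\}$, put
$$\Gamma(\sigma)=D(\pi(y_0))+C(\pi(y_0),y_0+\sigma)+\sum_{h<r}C(y_h+\sigma,y_{h+1}+\sigma)+C(i+\sigma,j).$$
Both $y_0$ and $j$ are loose, so each $\Gamma(\sigma)$ is the cost of a feasible clustering. Also $\Gamma(0)=D(j)$.

For a cluster $(a,b]=(y_h,y_{h+1}]$ and $\sigma=\pm1$, concavity and $k\ge2$ give
$$C(a+\sigma,b+\sigma)+C(a,b)\le C(a+\sigma,b)+C(a,b+\sigma).$$
Adding over both signs and using Definition 3.1, we obtain
$$C(a-1,b-1)+C(a+1,b+1)\le2C(a,b).$$
Definition 3.1 applies directly to the two outer clusters. Hence $\Gamma(-1)+\Gamma(1)\le2D(j)$, which forces $\Gamma(1)=D(j)$. So $i+1$ is a minimizer for $j$, a contradiction. ∎

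### A.4 Evaluating the cost functions (Lemma 3.5)

Let $S(i)=\sum_{l\le i}x_l$ and $Q(i)=\sum_{l\le i}x_l^2$. From their values at the ends of the runs, a binary search gives $x_i$, $S(i)$ and $Q(i)$. With $\ell=j-i$, the five costs $C(i,j)$ are
$$Q(j)-Q(i)-\frac{(S(j)-S(i))^2}{\ell},\qquad S(j)+S(i)-S(i+\lfloor \ell/2\rfloor)-S(i+\lceil \ell/2\rceil),$$
$$\frac{x_j-x_{i+1}}2,\qquad \ell x_j-S(j)+S(i),\qquad S(j)-S(i)-\ell x_{i+1}.$$

It remains to evaluate $T(tk+\theta)=\sum_{r<t}g(rk+\theta)$, where $0\le\theta<k$ and $g(i)=C(i,i+k)$. Cut the range of $i$ at the multiples of $k$, and wherever one of $i+1$, $i+\lfloor k/2\rfloor$, $i+\lceil k/2\rceil$, $i+k$ enters a new run. This gives $O(d)$ pieces. On each piece $r$ is fixed, and $g(rk+\theta)$ is a polynomial in $\theta$ of degree at most two.

For a piece $\alpha\le\theta<\beta$, store its coefficient vector at key $\alpha$ and the negated vector at key $\beta$. Insert these vectors, in order of $r$, into a balanced tree with subtree sums. Retain the version for every $r$ by path copying. This takes $O(d\log d)$ time and space. A prefix sum up to key $\theta$, in the version containing all $r<t$, is a polynomial whose value at $\theta$ is $T(tk+\theta)$. ∎

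### A.5 Properties of steps (Lemma 3.6)

Let $j$ be a loose target. Then $\pi(j)<j-k\le q$ and $\pi(j)$ is live, so $\pi(j)\le p$. Every earlier target $j'$ has $\pi(j')\le p<j'-k$, and so is loose. This proves part 1.

If $p+k$ is tight, then also $\pi(j)\ge\pi(p+k)=p$. This proves part 2.

For part 3, let $(i,i')$ be the step with left end $i=\pi(j)$. If $i=p$, we are done. Otherwise $i'\le p$, so $\pi(i'+k)\le\pi(j)=i<i'$. Thus $i'+k$ is loose, and $(i,i')$ is busy.

To count the busy steps, consider a live position $q$ for which $q+k$ is loose. Assign it to the largest mark $a$ among $q,q-k,\dots$. The positions $a+k,\dots,q$ are tight, so $q+k$ is the first loose position among $a+k,a+2k,\dots$. Hence the assignment is injective. Each such $q$ makes at most two steps busy. Every other busy step has a mark among its targets, and different steps have disjoint targets. So there are $O(d)$ busy steps. ∎

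### A.6 Comparing layers (Lemmas 3.7 and 3.8)

Let
$$G(a,y,b)=C(a,y)+C(y,b)-C(a,y+1)-C(y+1,b)$$
be the gain from moving a cut one position to the right. By concavity, $G$ is nondecreasing in $a$ and in $b$. By Definition 3.1, $G(a,y-1,b)\le G(a,y,b)$ whenever $x_y=x_{y+1}$.

With $a=(r-1)k+\theta$ and $b=(r+1)k+u$, the definition of $T$ gives
$$\begin{aligned}c_r(\theta,u)-c_{r-1}(\theta,u)&=C(a,rk+\theta)+C(rk+\theta,b)-C(a,rk+u)-C(rk+u,b)\\&=\sum_{z=\theta}^{u-1}G(a,rk+z,b).\end{aligned}$$

For $\alpha\le\theta\le z<u\le\beta$, define
$$H(\theta,z,u)=\sum_{r=s+1}^{t}G\big((r-1)k+\theta,\ rk+z,\ (r+1)k+u\big).$$
By the hypothesis on marks, $H$ is nondecreasing in each argument. We can move from one triple to any componentwise larger one without leaving the domain, by raising $u$, then $z$, then $\theta$. Finally,
$$\frac{c_t(\theta,u)-c_s(\theta,u)}{u-\theta}=\int_0^1H\big(\theta,\ \lfloor(1-\lambda)\theta+\lambda u\rfloor,\ u\big)\,d\lambda .$$
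All three arguments of the integrand are nondecreasing in $\theta$ and $u$. This proves Lemma 3.7. ∎

We construct the cells from the leaves upwards. The cells of $\{t\}$ are prescribed and have winner $t$. Now let $B$ have an earlier child $B_1$ and a later child $B_2$. Let $\mu(B)$ be the number of marks in the layers $t+1$ with $t\in B$. Their offsets, which include $k$, cut $[0,k]$ into at most $\mu(B)$ intervals.

Fix one such interval. Call a pair $\theta<u$ in it *early* if
$$\min_{s\in B_1}c_s(\theta,u)\le\min_{t\in B_2}c_t(\theta,u).$$
This says that some $s\in B_1$ has $c_t(\theta,u)-c_s(\theta,u)\ge0$ for all $t\in B_2$. By Lemma 3.7, an early pair stays early when $\theta$ or $u$ increases within the interval.

Use binary search to find the first early pair of consecutive elements of $\Theta$ in the interval. Let $\theta^*$ be its left end, or the right end of the interval if there is no such pair. Among pairs from $\Theta$, those with $\theta\ge\theta^*$ are then early, and those with $u\le\theta^*$ are not. Each probe looks up one winner in each child and evaluates $c$ twice, so the search takes $O(\log^2d)$ time.

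Overlay the cells of $B_1$ and $B_2$, and cut them at all the points $\theta^*$. A resulting cell inherits its winner from $B_1$ if it lies to the right of its $\theta^*$, and from $B_2$ otherwise. Properties 1 and 2 follow.

The numbers of cells satisfy $N(B)\le N(B_1)+N(B_2)+\mu(B)$, so $N(B)=O(\mu(B)\log d)$. Since $\sum_B\mu(B)=O(d\log d)$, property 3 and the time bound follow. ∎

### A.7 Analysis of the lane algorithm (Lemma 3.9)

**Correctness.** We prove the following by induction over the steps $(p,q)$ with $p<n-k$, in the order of their left ends.

- A step is executed exactly when it is busy.
- After catching up, the labels in $(\theta,\theta']$ are valid for the positions in $(p,q]$.
- After an execution, these labels are valid for the targets.

The initial labels are valid for layer 1. The live positions in $[k,2k]$ are exactly the marks, so the initial lanes are correct.

Every later lane is opened in time. Indeed, let $(a,b)$ be a step with $b>2k$. The positions in $(a,b]$ are targets of steps with left ends less than $b-k\le a$. If one of these steps is quiet, then $(a,b)$ continues its lane. Otherwise all of them have been executed. The last one has then opened the lane of $(a,b)$, and its labels are valid. This also shows that the offset intervals $(\theta,\theta']$ of open lanes are disjoint, so no lane changes the labels of another.

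Now consider a step $(p,q)$ in layer $t$. If $p+k$ is loose, the preceding step is busy and has reported this. The lane is then visited and the step is executed.

If $p+k$ is tight, then (1) and Lemma 3.6(2) show that $q+k$ is tight exactly when $E(p)+c_t(\theta,\theta')\ge E(q)$. By Lemma 3.8(1), the step is therefore quiet exactly when $\{t\}$ is safe. Every layer of a safe block is safe. Hence a lane sleeps only through quiet steps, and it executes only busy ones.

Next consider one block in part (a). By (2) and Lemma 3.8(2), the true value at offset $u$ after the block is
$$\min\{\operatorname{val}(u),\ E(p)+c_s(\theta,u)\}.$$
By (1), the value strictly decreases exactly when some step of the block has a loose target of offset $u$. By Lemma 3.6(1), these offsets form a union of initial segments, which is an initial segment. The binary search is thus correct.

In part (c), every target satisfies $F(j)\ge E(j)$, with equality for loose targets by Lemma 3.6(3). By (1), the test $F(j)<E(j-k)$ therefore holds exactly for the loose targets. These again form an initial segment, and their new labels are valid. The tight targets keep valid labels.

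In part (d), the live targets are the marks among the targets, together with $q+k$ if it is tight. The live position preceding them is $p+k$ if that is tight. Otherwise it is the last live position known at the end of the preceding step, which was executed. This completes the induction.

If $n=2k$, the initial label is valid for $n$. Otherwise $n$ is a target of a step with $p<n-k$, and any later step covering its offset has left end at least $n-k$. If that step is busy, it leaves a valid label for $n$. If it is quiet, the mark $n$ must equal $q+k$. The label at offset $\theta'$ is then valid for $n$, because $E(q)$ is constant along the lane. So the returned clustering costs $D(n)$. It has at most $n/k=O(d)$ clusters.

**Cost of the busy steps.** There are $O(d)$ busy steps. Each opens at most one lane more than the number of marks among its targets, so there are $O(d)$ lanes.

By concavity, a function newly added to the envelope is at least as good as an older one on a final segment of the positions. We keep the pieces of $F$ in a queue, as in [13]. An insertion deletes dominated pieces from the back and then performs one binary search among the $O(d^2)$ positions with offsets in $\Theta$. Its amortized cost is $O(\log^2d)$. Evaluating $F$ takes $O(\log d)$ time.

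Part (c) assigns labels one piece of $F$ at a time. All of these pieces but the last end among the current targets and can be discarded. So $O(d)$ assignments are made in total. Each assignment creates $O(1)$ intervals in the label tree, and the deletion of an interval is charged to its creation. Parts (c) and (d) thus take $O(d\log^2d)$ time altogether.

**Number of sleeps.** Suppose the quiet steps of a lane occupy the layers $[\tau,\omega)$. Let $B$ be a block chosen by this lane in part (b), other than the root, and let $B^+$ be its parent.

If $B^+\not\subseteq[\tau,\omega)$, then $B^+$ contains $\tau-1$ or $\omega$. Together with the root, this case accounts for $O(\log d)$ blocks per lane.

If $B^+\subseteq[\tau,\omega)$, consider the chosen block containing the first layer of $B^+$. Two blocks are either nested or disjoint, and the chosen blocks are disjoint and include $B$. This chosen block is therefore a proper subset of $B^+$ with the same first layer. By the maximality in part (b), $B^+$ is not safe.

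All steps of the lane in $B^+$ are quiet, so $E(p)+c_t(\theta,\theta')\ge E(q)$ for all $t\in B^+$. Safety can then fail only because a cell boundary of $B^+$ lies strictly between $\theta$ and $\theta'$. Charge $B$ to this boundary. Different lanes passing through $B^+$ have disjoint open intervals $(\theta,\theta')$, and $B^+$ has two children. Each boundary is thus charged at most twice. By Lemma 3.8(3), there are $O(d\log^2d)$ sleeps.

**Total.** Choosing a block takes $O(\log d)$ safety tests, and catching up over a block takes one binary search. Each costs $O(\log^2d)$ time. A completed sleep is a single block. An interrupted sleep splits into $O(\log d)$ blocks, but this happens at most once per lane. The total time is $O(d\log^4d)$. The cells and labels occupy $O(d\log^2d)$ space. ∎

### A.8 Space used when $n\le d\log^4 d$

For $n\le d\log^2d$, Fact 2.2(4) already meets both bounds of Theorem 3.10. So let $d\log^2d<n\le d\log^4d$, after applying Lemma 2.3.

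The staggered algorithm of [1] computes $D$ and optimal predecessors for $k$ consecutive positions in $O(k)$ time and space. It needs only the values of $D$ at the preceding $2k$ positions and the data in this window. We generate these data from the histogram when they are needed.

Suppose first that $nk\le d^2\log^4d$. Save the window once every $\lceil\sqrt{n/k}\,\rceil$ layers. Recover the cuts from right to left, recomputing each stretch between two saved windows once. This takes $O(n)$ time and $O(d+\sqrt{nk})=O(d\log^2d)$ space.

Otherwise $n/k<n^2/(d^2\log^4d)\le\log^4d$, so $\log m=O(\log\log d)$. Here we run Algorithm 1 itself. Its tree of blocks has height $\log m$. The counts in A.6 and A.7 therefore give $O(d\log^2m)$ cells and sleeps, and a running time of $O(d\log^2d\,\log^2m)$. This is $O(n)$, because $m=O\big((n/(d\log^2d))^2\big)$. The space is $O(d\log^2d)$ by Lemma 3.9. ∎

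### A.9 Rounding the data (Lemma 4.1)

**Construction.** Call the indices $1$, $n$ and the multiples of $\lceil k/3\rceil$ *pivots*. Divide the indices into *segments* $[z,z')$ between consecutive pivots, together with the segment $\{n\}$. There are $O(n/k)$ segments, each with at most $k$ indices.

Let $\delta_l$ be the distance from $x_l$ to the nearest pivot value. Within a segment $[z,z')$ it equals $\min\{x_l-x_z,\ x_{z'}-x_l\}$. The maximum $R$ of $\delta_l$ in the segment is found by a binary search for $(x_z+x_{z'})/2$. Put $w_l=\delta_l+R/k$.

In each segment, repeatedly take the first unrounded index $l$ as a *leader*. Round to $x_l$ all unrounded values in the segment that are at most $x_l+\eta w_l$. One binary search finds them. The resulting array $x'$ is sorted.

If $R=0$, there are at most two leaders. Otherwise, from one leader to the next, $w$ is multiplied by at least $1+\eta$ below the midpoint $(x_z+x_{z'})/2$, and by at most $1-\eta$ above it. Since $R/k\le w\le(k+1)R/k$, there are $O(\eta^{-1}\log k)$ leaders. This gives the bounds on time and on the number of values.

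Within a segment, $w$ is a 1-Lipschitz function of the value. As $\eta\le1/2$, the errors $e_l=x_l-x'_l$ satisfy
$$0\le e_l\le2\eta w_l .$$
For $\nu\in\{1,2\}$, the sum of $(R/k)^\nu$ over a segment is at most $R^\nu$, and hence at most the sum of $\delta_l^\nu$ over it. Therefore
$$\|e\|_\nu\le4\eta\|\delta\|_\nu.\tag{3}$$

Fix an ordered clustering with sizes in $[k,2k)$. Each cluster $X$ contains a pivot with at least $|X|/3$ points of $X$ on each side, counting the pivot on both. Indeed, the indices with this property form an interval of length
$$|X|+2-2\lceil|X|/3\rceil\ge\lceil k/3\rceil .$$
Let $y$ be the value of such a pivot. Note also that each segment contains the first point of at most one cluster, and the last point of at most one cluster.

**The four costs that are sums.** Write $C(X)=\sum_{x\in X}|x-\gamma|^\nu$, where $\gamma$ is the mean, median, maximum or minimum of $X$. Here $\nu=2$ for SSE and $\nu=1$ otherwise. At least $|X|/3$ points are at least as far from $\gamma$ as $y$ is, so
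$$|X|\,|y-\gamma|^\nu\le3C(X).\tag{4}$$
From $\delta_l\le|x_l-\gamma|+|y-\gamma|$ we get $\|\delta\|_\nu\le4\Gamma^{1/\nu}$. By (3), $\|e\|_\nu\le16\eta\Gamma^{1/\nu}$.

For SSE and SAE, $\Gamma^{1/\nu}$ is the $\ell_\nu$ distance from $x$ to the space of vectors that are constant on each cluster. Rounding changes it by at most $\|e\|_\nu$. As $\eta\le1/200$, this gives $|\Gamma'-\Gamma|\le40\eta\Gamma$.

For round up, let $j$ denote the last index of $X$. Then
$$|\Gamma'-\Gamma|\le\|e\|_1+\sum_X|X|e_j .$$
Here $x_j=\gamma$, so (4) gives $|X|w_j\le3C(X)+2R$, with $R$ taken from the segment of $j$. The values $R$ of all segments sum to at most $\|\delta\|_1\le4\Gamma$. Hence
$$|\Gamma'-\Gamma|\le16\eta\Gamma+2\eta(3+8)\Gamma=38\eta\Gamma .$$
Round down is handled in the same way, using the first index of $X$.

**Maximum distance.** Every index $l$ of $X$ has $\delta_l\le|x_l-y|\le2C(X)$. Thus $\|\delta\|_1\le4k\Gamma$, and the values $R/k$ of all segments sum to at most $4\Gamma$. The cost of a cluster $(i,j]$ changes by at most
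$$(e_{i+1}+e_j)/2\le\eta(w_{i+1}+w_j).$$
Summing over the clusters gives $|\Gamma'-\Gamma|\le\eta(4\Gamma+8\Gamma)=12\eta\Gamma$. ∎
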